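\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\def\epsilon{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\cl}{clip}
\allowdisplaybreaks

\title{The Price of Momentum in Clipping Algorithms\\ for Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The clipping framework of \citet{zjfw} combines a clipped momentum and a clipped gradient, with weights $\nu$ and $1-\nu$. Its guarantees for $(L_0,L_1)$-smooth functions restrict the clipping radius to $\mathcal O((1-\beta)/L_1)$, where $\beta$ is the momentum parameter. The same restriction runs through later analyses of normalized momentum and Muon. We show that the true threshold is
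\[
\Theta\big((1-\nu+\sqrt{1-\beta})/L_1\big).
\]
Below it, the method converges in every norm with a learning rate independent of $\beta$. Above it, for every learning rate, there are four-dimensional examples on which the gradient stays arbitrarily large forever. We also determine the deterministic complexity of the optimally tuned method, up to absolute constants, for every pair $(\beta,\nu)$. Momentum clipping and its Nesterov variant necessarily lose a factor $1/(1-\beta)$, whereas mixed clipping with any fixed $\nu<1$ loses only a constant. Under bounded noise, mixed clipping attains the leading complexity $\mathcal O(\Delta L_0\sigma^2\epsilon^{-4})$ with one choice of step sizes for all $\beta\in[0,1)$.
\end{abstract}

\section{Introduction}
We study the search for an $\epsilon$-stationary point of the non-convex problem
\[
\min_{x\in\RR^d}F(x),
\]
given either exact gradients or stochastic gradients $\nabla f(x,\xi)$. The usual explanation of why clipping helps in this task rests on the following condition of \citet{zhsj}, which we state for a general norm.

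\begin{definition}
A function $F\in C^2(\RR^d)$ is $(L_0,L_1)$-smooth if $\|\nabla^2F(x)u\|_*\le(L_0+L_1\|\nabla F(x)\|_*)\|u\|$ for all $x,u$.
\end{definition}

For such functions, \citet{zjfw} introduced a framework with a learning rate $\eta$, a clipping radius $\gamma$, a momentum parameter $\beta$ and an interpolation parameter $\nu$. It contains gradient clipping ($\nu=0$), momentum clipping ($\nu=1$) and mixed clipping ($0<\nu<1$). Their deterministic theorem treats all $\nu$ alike, and requires $\eta=\mathcal O((1-\beta)/L_0)$ and $\gamma=\mathcal O((1-\beta)/L_1)$.

The fastest method in their experiments, however, is mixed clipping with $\nu=0.7$ and $\beta=0.999$. For it, the theorem prescribes steps a thousand times shorter than those of gradient clipping. Is the factor $1-\beta$ real, and does the answer depend on $\nu$? We answer both questions. The governing quantity is
\begin{equation}\label{eq:theta}
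\theta:=1-\nu+\nu\sqrt{1-\beta}.
\end{equation}
Our contributions are as follows.
\begin{itemize}
\item We find the region of convergence. The conditions $\eta=\mathcal O(1/L_0)$ and $\gamma=\mathcal O(\theta/L_1)$ are sufficient in every norm, and both are necessary in the Euclidean norm. For momentum clipping, this enlarges the known radius from order $1-\beta$ to the sharp order $\sqrt{1-\beta}$.
\item We prove matching upper and lower bounds on the deterministic complexity for all $(\beta,\nu)$. The lower bound holds for every $(\eta,\gamma)$. It separates mixed clipping from momentum clipping by a factor of order $1/(1-\beta)$.
\item We show that the stochastic complexity of mixed clipping is bounded uniformly in $\beta$, with step sizes that do not depend on $\beta$.
\end{itemize}

\textbf{Notations.} We write $\|\cdot\|$ for a norm on $\RR^d$ and $\|\cdot\|_*$ for its dual. In the stochastic results and the lower bounds, the norm is Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $\mathcal O,\Omega,\Theta$ are also absolute, unless a subscript shows a dependence. We put $r_+=\max(r,0)$ and $0^0=1$.

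\subsection{Related Work}
\textbf{Clipping and Normalizing with Momentum.} Without momentum, the complexity $\mathcal O(\Delta L_0\epsilon^{-2}+\Delta L_1\epsilon^{-1})$ is known \citep{koloskova,vankov}. The framework of \citet{zjfw} is a clipped form of quasi-hyperbolic momentum \citep{ma,gitman}, and \citet{pethick} extended gradient and momentum clipping to general norms. Normalized momentum \citep{cutkosky} has been analyzed under $(L_0,L_1)$-smoothness by, among others, \citet{hubler24}, \citet{liu} and, in general norms, \citet{hubler26}. These analyses bound the distance between the momentum and the gradient. The bound contains the gradient norm multiplied by $\gamma L_1/(1-\beta)$, so it can be absorbed only when this ratio is small. In most of our range, the momentum need not be close to the gradient.

\textbf{Energy Methods.} Adding a convex kinetic energy to $F$ is a standard device \citep{maddison,chen,williamson}, and the Lyapunov function of \citet{zjfw} is of this kind. Correcting an energy by a term that couples position and momentum is also classical \citep{villani,maddison}. Our contribution here is a particular correction, which gives the sharp radius and needs no inner product.

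\textbf{Lower Bounds.} The bounds of \citet{carmon} and \citet{drori} do not involve $\beta$ or $\nu$. Rotating gradients have been used against momentum before. \citet{goujaud} construct planar cycles of the heavy-ball method. \citet{tao} prove stochastic lower bounds for sign descent with momentum and for Muon under standard smoothness, using a three-dimensional instance in which rotating components cancel in the momentum. Our hard instance uses this cancellation too. To match the upper bound, we adapt it to all four hyper-parameters and realize it by a function that is $(L_0,L_1)$-smooth however small $L_0$ is.

\section{Assumptions \& Comparisons of Results}
\subsection{Assumptions}
We use the assumptions of \citet{zjfw}.
\begin{assumption}\label{as:gap}
$F(x_0)-F^*\le\Delta<\infty$, where $F^*=\inf F$.
\end{assumption}
\begin{assumption}\label{as:smooth}
$F$ is $(L_0,L_1)$-smooth, with $L_0,L_1>0$.
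\end{assumption}
\begin{assumption}\label{as:noise}
In the stochastic setting, the samples $\xi_t$ are independent, $\EE\nabla f(x,\xi_t)=\nabla F(x)$, and $\|\nabla f(x,\xi_t)-\nabla F(x)\|\le\sigma$ almost surely.
\end{assumption}

\subsection{Comparisons of Results}
Table \ref{tab} compares our bounds with those of \citet{zjfw}, after restoring the dependence on $\beta$ in theirs and optimizing their step sizes. They initialize the momentum at $\nabla F(x_0)$, while our complexity upper bounds initialize it at zero. Our region of convergence and our lower bounds hold for both choices.

\begin{table}[h]
\centering\small
\caption{Dependence on momentum. Here $T_0=\Delta L_0\epsilon^{-2}+\Delta L_1\epsilon^{-1}$, and ``mixed'' means that $\nu<1$ is fixed.}
\label{tab}
\begin{tabular}{lll}
\toprule
 & \citet{zjfw} & This paper\\
\midrule
Admissible $\gamma L_1$, $\nu=1$ & $c(1-\beta)$ & $\Theta(\sqrt{1-\beta})$\\
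Admissible $\gamma L_1$, mixed & $c(1-\beta)$ & $\Theta_\nu(1)$\\
Deterministic, $\nu=1$ or $\nu=\beta$ & $\mathcal O(T_0/(1-\beta))$ & $\Theta(T_0/(1-\beta))$\\
Deterministic, mixed & $\mathcal O(T_0/(1-\beta))$ & $\Theta_\nu(T_0)$\\
Stochastic, mixed & $\mathcal O\big(\frac{\Delta L_0\sigma^2}{\epsilon^4}+\frac{\Delta(L_0+L_1)\sigma^2}{(1-\beta)\epsilon^3}\big)$ & $\mathcal O_\nu\big(\frac{\Delta L_0\sigma^2}{\epsilon^4}+\frac{\Delta L_1\sigma^2}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Tight Analysis of Clipping with Momentum}
For $r\ge0$ and $v\in\RR^d$, define
\[
s(r)=\min(\eta r,\gamma),\qquad \phi(r)=rs(r),\qquad k(r)=\int_0^rs(\tau)\,\mathrm d\tau,\qquad K(v)=k(\|v\|_*).
\]
Let $\cl(v)$ be any vector with $\|\cl(v)\|=s(\|v\|_*)$ and $\langle v,\cl(v)\rangle=\phi(\|v\|_*)$. In the Euclidean norm, $\cl(v)=\min(\eta,\gamma/\|v\|)v$. For $\beta\in[0,1)$ and $\nu\in[0,1]$, the framework is
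\begin{equation}\label{eq:alg}
m_{t+1}=\beta m_t+(1-\beta)\hat g_t,\qquad
x_{t+1}=x_t-\nu\cl(m_{t+1})-(1-\nu)\cl(\hat g_t),
\end{equation}
where $\hat g_t$ is $\nabla F(x_t)$ or $\nabla f(x_t,\xi_t)$. Besides the three methods named in the introduction, it includes the following two.
\begin{itemize}
\item \textbf{Clipped Nesterov Momentum.} This is the case $\nu=\beta$.
\item \textbf{Normalized Momentum.} This is $\nu=1$ and $\eta=\infty$, where $s(r)=\gamma$ for $r>0$ and $s(0)=0$. The $\ell_\infty$ norm gives Signum, and the spectral norm gives Muon with exact orthogonalization.
\end{itemize}

\subsection{Main Results}
The worst-case progress per iteration turns out to be of order
\begin{equation}\label{eq:R}
R(\epsilon):=\frac{(1-\nu)\epsilon^2}{L_0+L_1\epsilon/\theta}+\frac{(1-\beta)\epsilon^2}{L_0+L_1\epsilon}.
\end{equation}

\begin{theorem}[Deterministic setting]\label{thm:det}
Let Assumptions \ref{as:gap} and \ref{as:smooth} hold in any norm, and let
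\begin{equation}\label{eq:steps}
\eta\le\frac1{72L_0},\qquad \gamma\le\frac{\theta}{72L_1}.
\end{equation}
Then $\nabla F(x_t)\to0$ for every $m_0$. If $m_0=0$, then
\[
\sum_{t=0}^\infty\Psi(\|\nabla F(x_t)\|_*)\le24\Delta,\qquad\text{where }\ \Psi(r):=(1-\nu)k(r)+\nu k(\sqrt{1-\beta}\,r).
\]
If in addition \eqref{eq:steps} holds with equalities, then $\frac1T\sum_{t<T}\|\nabla F(x_t)\|_*\le\epsilon$ for all $T\ge C\Delta/R(\epsilon)$.
\end{theorem}

The same proof covers normalized updates.

\begin{proposition}[Normalized updates]\label{prop:norm}
Let Assumptions \ref{as:gap} and \ref{as:smooth} hold in any norm. With exact gradients, $m_0=0$, $\eta=\infty$ and $\gamma\le\theta/(72L_1)$,
\[
\frac1T\sum_{t<T}\|\nabla F(x_t)\|_*\le\frac{24\Delta}{\theta\gamma T}+\frac{16L_0\gamma}{\theta}.
\]
\end{proposition}

Thus the long-run average gradient norm of Signum and Muon is $\mathcal O(L_0\gamma/\sqrt{1-\beta})$ whenever $\gamma L_1\le\sqrt{1-\beta}/72$. Bounding the distance from momentum to gradient gives $\mathcal O(L_0\gamma/(1-\beta))$, and only for $\gamma L_1\le c(1-\beta)$.

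\begin{theorem}[Stochastic setting]\label{thm:sto}
For every $\nu\in[0,1)$ there are $\kappa_\nu,C_\nu>0$, depending only on $\nu$, with the following property. Let Assumptions \ref{as:gap}--\ref{as:noise} hold in the Euclidean norm, let $0<\epsilon\le\sigma$, and set
\[
m_0=0,\qquad\gamma=\frac{1-\nu}{72L_1},\qquad\eta=\frac{\kappa_\nu\epsilon^2}{\sigma^2(L_0+L_1\epsilon)}.
\]
Then for every $\beta\in[0,1)$ we have $\frac1T\sum_{t<T}\EE\|\nabla F(x_t)\|\le\epsilon$, provided that
\[
T\ge C_\nu\left(\frac{\Delta(L_0+L_1\epsilon)\sigma^2}{\epsilon^4}+\frac{\sigma^2}{\epsilon^2}\right).
\]
\end{theorem}

\subsection{Proof Sketch}
\textbf{Proof sketch of Theorem \ref{thm:det}.} Put $\lambda=\sqrt{1-\beta}$. Our Lyapunov function is
\begin{equation}\label{eq:G}
G(x,m)=F(x)+\frac{\nu\beta}{1-\beta}\Big[K(m)+\frac\lambda3K\big(m-\lambda\nabla F(x)\big)\Big].
\end{equation}
Up to smoothness errors, the first two terms decrease by $\nu K(m)+(1-\nu)K(\nabla F)$. For $\nu=1$ this does not help when the momentum is small and the gradient is large. In that situation the momentum is pulled past $\lambda\nabla F$, and the third term supplies a decrease of order $K(\lambda\nabla F)$. The choice of $\lambda$ makes the cost of moving this target comparable to the error in the descent inequality. For large gradients, the total decrease is of order $\theta\gamma\|\nabla F\|_*$ and the error is of order $L_1\gamma^2\|\nabla F\|_*$. Comparing them gives the threshold.

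\textbf{Proof sketch of Theorem \ref{thm:sto}.} The difficulty is the correlation between the gradient and the noise stored in the momentum. We write that noise as a mixture of unweighted window sums. Each sum is uncorrelated with the gradient at the start of its window. A window of length $j$ therefore costs only $\mathcal O(j)$, and the mixture weights satisfy $(1-\beta)^2\sum_jj\beta^{j-1}=1$ for every $\beta$.

Complete proofs are in Appendix \ref{app:upper}.

\subsection{Lower Bounds and Discussions}
In this subsection gradients are exact, and $L_0,L_1,\gamma>0$, $\eta\in(0,\infty]$, $\beta\in[0,1)$ and $\nu\in[0,1]$ are arbitrary. We fix either initialization rule, $m_0=0$ or $m_0=\nabla F(x_0)$. An \emph{instance} is an $(L_0,L_1)$-smooth function on Euclidean $\RR^4$ that is bounded below, together with a starting point.

\begin{theorem}[Non-convergence]\label{thm:never}
There is an absolute constant $C_0$ for which the following hold.
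\begin{enumerate}
\item[(a)] If $\gamma\ge C_0\theta/L_1$, then for every $M>0$ there is an instance with $\|\nabla F(x_t)\|>M$ for all $t$.
\item[(b)] If $\eta\ge C_0/L_0$, then there is an instance with $\|\nabla F(x_t)\|>L_0\gamma/(C_0\theta)$ for all $t$.
\end{enumerate}
\end{theorem}

Hence both conditions in \eqref{eq:steps} are sharp up to constants, and so is the last term in Proposition \ref{prop:norm}.

\begin{theorem}[Complexity lower bound]\label{thm:lower}
Let $\epsilon>0$ and $\Delta\ge C(1-\beta)^{-3}\epsilon^2/(L_0+L_1\epsilon)$. For every $\eta$ and $\gamma$, there is an instance with $F(x_0)-F^*\le\Delta$ and $\|\nabla F(x_t)\|>\epsilon$ for all $t\le c\Delta/R(\epsilon)$.
\end{theorem}

Both theorems are proved in Appendix \ref{app:lower}. The condition on $\Delta$ holds for all small $\epsilon$. Under it, Theorems \ref{thm:det} and \ref{thm:lower} show that the framework with $m_0=0$ and the best $(\eta,\gamma)$ has complexity
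\[
\Theta\left(\min\left\{\frac1{1-\beta}\Big(\frac{\Delta L_0}{\epsilon^2}+\frac{\Delta L_1}{\epsilon}\Big),\ \frac1{1-\nu}\Big(\frac{\Delta L_0}{\epsilon^2}+\frac{\Delta L_1}{\theta\epsilon}\Big)\right\}\right).
\]

\textbf{Small Gradient Weight.} If $1-\nu\le1-\beta$, the factor $1/(1-\beta)$ in the complexity of \citet{zjfw} cannot be removed by tuning. Radii between the orders $(1-\beta)/L_1$ and $\sqrt{1-\beta}/L_1$ are safe, but do not improve the worst-case complexity.

\textbf{Large Gradient Weight.} If $1-\nu\ge\sqrt{1-\beta}$, the complexity is
\[
\Theta\Big(\frac{\Delta L_0}{(1-\nu)\epsilon^2}+\frac{\Delta L_1}{(1-\nu)^2\epsilon}\Big),
\]
which does not involve $\beta$. The choice $\nu=0.7$, $\beta=0.999$ lies in this regime. \citet{zjfw} asked why some clipping schemes outperform others, and expected that an answer would need new smoothness assumptions. For mixed clipping against momentum clipping at the same $\beta$, their own assumption already gives a separation.

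\section{Conclusion}
We have determined the region of convergence and the deterministic complexity of the clipping framework, up to absolute constants, for all $\beta$ and $\nu$. A fixed share of clipped gradient in the update removes the worst-case cost of momentum, with or without noise.

Several questions remain. Our lower bounds are Euclidean and concern constant hyper-parameters. We have not found the sharp stochastic complexity as $\nu\to1$. Finally, our bounds for mixed clipping match those for gradient clipping, so they do not explain its observed advantage over that method.

\appendix
\section{Properties of Smoothness and Clipping}
Throughout the appendices,
\[
\alpha=1-\beta,\qquad\lambda=\sqrt\alpha,\qquad a=1-\nu,\qquad\rho=\gamma/\eta.
\]
By \eqref{eq:theta}, $\max(a,\lambda)\le\theta\le\min(1,a+\lambda)$.

We use the following elementary facts freely. The function $s$ is non-decreasing, concave and subadditive, and $s(r)/r$ is non-increasing. The function $k$ is convex, and
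\[
k\le\phi\le2k,\qquad s^2\le\eta\phi,\qquad k(br)\le b^2k(r),\quad\phi(br)\le b^2\phi(r)\quad(b\ge1).
\]
The function $K$ is convex, and $\cl(v)$ is a subgradient at $v$, because
\[
K(w)-K(v)\ge s(\|v\|_*)(\|w\|_*-\|v\|_*)\ge\langle w-v,\cl(v)\rangle.
\]

The first lemma is standard; compare Appendix A of \citet{zjfw}.

\begin{lemma}\label{lem:descent}
Let $\|y-x\|\le h/L_1$, $A=(e^h-1)/h$ and $\ell=L_0+L_1\|\nabla F(x)\|_*$. Then
\[
\|\nabla F(y)-\nabla F(x)\|_*\le A\ell\|y-x\|,\qquad F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12A\ell\|y-x\|^2.
\]
Here $A\le2$ for $h=1$, and $A\le1.01$ for $h=1/72$.
\end{lemma}
\begin{proof}
For a unit vector $u$, the function $p(\tau)=\|\nabla F(x+\tau u)-\nabla F(x)\|_*$ satisfies $p(\tau)\le\int_0^\tau(\ell+L_1p)$. Gr\"onwall's inequality gives $p(\tau)\le\ell(e^{L_1\tau}-1)/L_1\le A\ell\tau$ for $\tau\le h/L_1$. Integration gives the second claim.
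\end{proof}

\begin{lemma}\label{lem:lip}
In the Euclidean norm, let $x,y$ be arbitrary and $B=s(\|\nabla F(x)\|)+s(\|\nabla F(y)\|)$. Then
\[
\|\cl(\nabla F(x))-\cl(\nabla F(y))\|\le\min\{B,\ 2(\eta L_0+L_1B)\|x-y\|\}.
\]
\end{lemma}
\begin{proof}
The bound $B$ is the triangle inequality, and it implies the other bound if $\|x-y\|\ge1/L_1$. Otherwise, let $r$ be the smaller of the two gradient norms. On $\{v:\|v\|\ge r\}$, the map $\cl$ equals $\min(\eta,\gamma/r)$ times the projection onto the centered ball of radius $\max(r,\rho)$. Projections are non-expansive, so Lemma \ref{lem:descent} bounds the left side by
\[
2\min(\eta,\gamma/r)(L_0+L_1r)\|x-y\|\le2(\eta L_0+L_1s(r))\|x-y\|.\qedhere
\]
\end{proof}

\section{Proof of the Upper Bounds}\label{app:upper}
\subsection{Proof of Theorem \ref{thm:det} and Proposition \ref{prop:norm}}
Consider one step $(x,m)\mapsto(x^+,m^+)$. Write $g=\nabla F(x)$, $g^+=\nabla F(x^+)$, $r=\|g\|_*$, $\ell=L_0+L_1r$ and $u=x-x^+$, so that $\|u\|\le\gamma$. Define
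\[
D=\nu K(m^+)+aK(g)+\nu K(\lambda g),\qquad s^+=s(\|m^+-\lambda g^+\|_*).
\]
By the convexity of $k$,
\begin{equation}\label{eq:D}
D\ge\Psi(r)\ge k(\theta r).
\end{equation}

\begin{lemma}\label{lem:step}
If $\gamma L_1\le1/72$ and $\eta\in(0,\infty]$, then the function \eqref{eq:G} satisfies
\[
G(x^+,m^+)-G(x,m)\le-\frac D6+\mathrm{Err},\qquad \mathrm{Err}:=1.01\,\ell\|u\|\Big(\frac{\|u\|}2+\frac{\nu s^+}3\Big).
\]
\end{lemma}
\begin{proof}
The momentum update gives $\beta(m^+-m)=\alpha(g-m^+)$. By the subgradient inequality at $m^+$,
\begin{equation}\label{eq:kin}
\frac\beta\alpha\big(K(m^+)-K(m)\big)\le\langle g-m^+,\cl(m^+)\rangle\le\langle g,\cl(m^+)\rangle-K(m^+).
\end{equation}
By Lemma \ref{lem:descent},
\begin{equation}\label{eq:pot}
F(x^+)-F(x)\le-\nu\langle g,\cl(m^+)\rangle-aK(g)+\tfrac{1.01}2\ell\|u\|^2.
\end{equation}
Put $v=m^+-\lambda g$, so that $\lambda(g-m^+)=(1-\lambda)m^+-v$. Two uses of the subgradient inequality at $v$ give
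\[
\frac{\lambda\beta}\alpha\big(K(v)-K(m-\lambda g)\big)\le\langle(1-\lambda)m^+-v,\cl(v)\rangle\le K(m^+)-K(v).
\]
Also, $K(\lambda g)\le4K\big((m^+-v)/2\big)\le2K(m^+)+2K(v)$. Hence
\begin{equation}\label{eq:cross}
\frac{\lambda\beta}\alpha\big(K(v)-K(m-\lambda g)\big)\le2K(m^+)-\tfrac12K(\lambda g).
\end{equation}
Finally, the subgradient inequality at $m^+-\lambda g^+$ and the identity $\lambda^2=\alpha$ give
\begin{equation}\label{eq:move}
\frac{\lambda\beta}\alpha\big(K(m^+-\lambda g^+)-K(v)\big)\le\|g^+-g\|_*\,s^+\le1.01\,\ell\|u\|s^+.
\end{equation}
Add \eqref{eq:kin}, \eqref{eq:pot}, \eqref{eq:cross} and \eqref{eq:move} with weights $\nu$, $1$, $\nu/3$ and $\nu/3$. The right side becomes $-\frac\nu3K(m^+)-aK(g)-\frac\nu6K(\lambda g)+\mathrm{Err}$.
\end{proof}

\begin{lemma}\label{lem:err}
Under \eqref{eq:steps}, $\mathrm{Err}\le D/12$.
\end{lemma}
\begin{proof}
Let $S=\nu s(\|m^+\|_*)^2+as(r)^2+\nu s(\lambda r)^2$. Then $\|u\|^2\le S\le\min(2\eta D,2\gamma^2)$. Lemma \ref{lem:descent} gives $\|g^+\|_*\le1.015r+1.01L_0\|u\|$. Since $s$ is subadditive and concave, and $\eta L_0\le1/72$,
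\[
s^+\le s(\|m^+\|_*)+1.015\,s(\lambda r)+0.015\|u\|.
\]
By the Cauchy--Schwarz inequality, $\nu s^+\le(\sqrt2+0.03)\sqrt S\le1.45\sqrt S$. Therefore
\[
\mathrm{Err}\le1.01\big(\tfrac12+\tfrac{1.45}3\big)\ell S\le\ell S.
\]
We claim that $rS\le4\gamma D/\theta$. If $\theta r\le\rho$, this follows from $S\le2\eta D$. If $\theta r>\rho$, then \eqref{eq:D} gives $D\ge\gamma\theta r/2$, and the claim follows from $S\le2\gamma^2$. Thus
\[
\ell S\le(2\eta L_0+4\gamma L_1/\theta)D\le D/12.\qedhere
\]
\end{proof}

From now on, $g_t=\nabla F(x_t)$ and $r_t=\|g_t\|_*$.

\begin{proof}[Proof of Theorem \ref{thm:det}]
Since $G\ge F^*$, the two lemmas and \eqref{eq:D} give
\[
\sum_{t\ge0}\Psi(r_t)\le12\big(G(x_0,m_0)-F^*\big).
\]
In particular, $r_t\to0$. Since $K(\lambda g_0)\le\lambda K(g_0)$, we have $G(x_0,0)-F^*\le\Delta+\phi(r_0)/3$. Lemma \ref{lem:descent} with $y=x_0-\cl(g_0)$ gives
\begin{equation}\label{eq:init}
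\phi(r_0)\le\Delta+0.505(L_0+L_1r_0)s(r_0)^2.
\end{equation}
Here $(L_0+L_1r_0)s(r_0)^2\le(\eta L_0+\gamma L_1)\phi(r_0)\le\phi(r_0)/36$. So $\phi(r_0)\le2\Delta$, and the sum is at most $24\Delta$.

With equalities in \eqref{eq:steps}, we use $\theta\ge\lambda$ to get
\[
\Psi(\epsilon)\ge ak(\epsilon)\ge\frac a{144}\min\Big(\frac{\epsilon^2}{L_0},\frac{\theta\epsilon}{L_1}\Big),\qquad
\Psi(\epsilon)\ge k(\lambda\epsilon)\ge\frac\alpha{144}\min\Big(\frac{\epsilon^2}{L_0},\frac{\epsilon}{L_1}\Big).
\]
Hence $\Psi(\epsilon)\ge R(\epsilon)/288$. The function $\Psi$ is convex and strictly increasing, so Jensen's inequality gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:norm}]
Now $D\ge\gamma\theta r$ and $\mathrm{Err}\le\ell\gamma^2\le L_0\gamma^2+D/72$. So step $t$ changes $G$ by at most $-\gamma\theta r_t/12+L_0\gamma^2$. By \eqref{eq:init}, $\gamma r_0\le2\Delta+L_0\gamma^2$, and therefore $G(x_0,0)-F^*\le2\Delta+L_0\gamma^2/3$. Summing over $t<T$ proves the claim.
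\end{proof}

\subsection{Proof of Theorem \ref{thm:sto}}
We take $\kappa=\kappa_\nu\le(a/72)^2$. Since $\epsilon\le\sigma$, the step sizes satisfy
\begin{equation}\label{eq:par}
\eta L_0\sigma^2\le\kappa\epsilon^2,\qquad\eta L_1\sigma^2\le\kappa\epsilon,\qquad\eta L_0\le1/72,\qquad\rho\ge72\sigma/a.
\end{equation}
All expectations below are finite because $\|x_t-x_0\|\le\gamma t$.

Let $\zeta_t=\hat g_t-g_t$. Following \citet{zjfw}, we split $m_t=\tilde m_t+n_t$, where
\[
\tilde m_0=0,\qquad\tilde m_{t+1}=\beta\tilde m_t+\alpha g_t,\qquad n_t=\alpha\sum_{i=1}^t\beta^{i-1}\zeta_{t-i}.
\]
Define
\[
z_t=\nu n_{t+1}+a\zeta_t,\qquad w_t=\nu s(\|\tilde m_{t+1}\|)+as(r_t),\qquad D_t=\nu K(\tilde m_{t+1})+aK(g_t),
\]
and $\mathcal D=\sum_{t<T}\EE D_t$. The vectors $n_t$ and $z_t$ have norm at most $\sigma$. Using $s^2\le2\eta k$ and $rs(r')\le\phi(r)+\phi(r')$, we get
\begin{equation}\label{eq:w}
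w_t^2\le2\eta D_t,\qquad s(r_t)^2\le2\eta D_t/a,\qquad r_tw_t\le2D_t/a.
\end{equation}
For $\|z\|\le\sigma$, the vector $\cl(y+z)-\cl(y)-\eta z$ vanishes if $\|y\|\le\rho/2$. Otherwise its norm is at most $2\eta\sigma\le4\sigma s(\|y\|)/\rho$. Thus
\begin{equation}\label{eq:split}
x_t-x_{t+1}=\nu\cl(\tilde m_{t+1})+a\cl(g_t)+\eta z_t+b_t,\qquad\|b_t\|\le4\sigma w_t/\rho\le w_t.
\end{equation}

\begin{lemma}\label{lem:stostep}
With $H_t=F(x_t)+\frac{\nu\beta}\alpha K(\tilde m_t)$ and $\ell_t=L_0+L_1r_t$,
\[
H_{t+1}-H_t\le-\tfrac34D_t-\langle\cl(g_t),z_t\rangle+2\ell_t\eta^2\sigma^2.
\]
\end{lemma}
\begin{proof}
The map $\cl$ is $\eta$-Lipschitz, so $\|x_t-x_{t+1}\|\le w_t+\eta\sigma$. Combine Lemma \ref{lem:descent}, equation \eqref{eq:split}, and \eqref{eq:kin} applied to $\tilde m$. This gives
\[
H_{t+1}-H_t\le-D_t-\langle g_t,b_t\rangle-\eta\langle g_t,z_t\rangle+2\ell_tw_t^2+2\ell_t\eta^2\sigma^2.
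\]
By \eqref{eq:par}, \eqref{eq:w} and $w_t\le\gamma$,
\begin{gather*}
2\ell_tw_t^2\le4(\eta L_0+\gamma L_1/a)D_t\le D_t/9,\qquad|\langle g_t,b_t\rangle|\le\frac{8\sigma}{a\rho}D_t\le D_t/9,\\
|\langle\eta g_t-\cl(g_t),z_t\rangle|\le\eta\sigma r_t\mathbf 1_{\{r_t>\rho\}}\le\frac\sigma\rho\phi(r_t)\le D_t/36.
\end{gather*}
These three bounds add up to $D_t/4$.
\end{proof}

The next lemma compares with a lagged iterate, a device familiar from the analysis of Markovian noise \citep{bhandari}. Its constants do not depend on $\beta$.

\begin{lemma}\label{lem:corr}
For every $\delta\in(0,1]$ there is $C_\delta$, depending only on $\delta$, such that
\[
\sum_{t<T}\big|\EE\langle\cl(g_t),n_t\rangle\big|\le\frac{50\delta}a\mathcal D+C_\delta(\eta\sigma^2+TQ),\qquad Q:=\eta^2L_0\sigma^2+\eta^3L_1^2\sigma^4.
\]
\end{lemma}
\begin{proof}
Let $\Sigma_{t,j}=\sum_{i=1}^j\zeta_{t-i}$. Comparing coefficients shows that
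\begin{equation}\label{eq:mix}
n_t=\alpha^2\sum_{j=1}^t\beta^{j-1}\Sigma_{t,j}+\alpha\beta^t\Sigma_{t,t}.
\end{equation}
Fix $1\le j\le t$, and put
\[
Z=\|\Sigma_{t,j}\|,\qquad N=\Big\|\sum_{i=1}^jz_{t-i}\Big\|,\qquad
W^2=W_{t,j}^2=\big(s(r_t)+s(r_{t-j})\big)^2+\Big(\frac2j\sum_{i=1}^jw_{t-i}\Big)^2.
\]

\emph{Moments.} Both $Z$ and $N$ have the form $\|\sum_ip_i\zeta_i\|$ with deterministic $p_i\in[0,1]$ and $\sum_ip_i\le j$. So their second moments are at most $j\sigma^2$. Their fourth moments are at most $3j^2\sigma^4$. The latter follows by induction from $\EE\|y+\zeta\|^4\le\|y\|^4+6b^2\|y\|^2+b^4$, which holds for a centered $\zeta$ with $\|\zeta\|\le b$.

\emph{One window.} By \eqref{eq:split}, $\|x_t-x_{t-j}\|\le\eta N+jW$. Lemma \ref{lem:lip} then gives
\[
\|\cl(g_t)-\cl(g_{t-j})\|Z\le2\eta^2L_0NZ+2\eta L_1WNZ+WZ\min(1,2\eta L_0j)+WZ\min(1,2L_1jW).
\]
Write $U=\delta jW^2/\eta$. The third term is at most
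\[
WZ\sqrt{2\eta L_0j}\le U+\eta^2L_0Z^2/(2\delta).
\]
The fourth term is at most $U$ if $2\eta L_1Z\le\delta$, and at most $WZ\le2\eta L_1WZ^2/\delta$ otherwise. We combine this last quantity with the second term:
\[
2\eta L_1W(NZ+Z^2/\delta)\le U+\frac{\eta^3L_1^2}{\delta j}(NZ+Z^2/\delta)^2.
\]
Since $\EE\langle\cl(g_{t-j}),\Sigma_{t,j}\rangle=0$, the moment bounds yield
\[
\big|\EE\langle\cl(g_t),\Sigma_{t,j}\rangle\big|\le j\Big(\frac{3\delta}\eta\EE W_{t,j}^2+C_\delta Q\Big).
\]

\emph{Summation.} For each $j$, Jensen's inequality and \eqref{eq:w} give
\[
\sum_{t=j}^{T-1}\EE W_{t,j}^2\le4\sum_{t<T}\EE\big[s(r_t)^2+w_t^2\big]\le16\eta\mathcal D/a.
\]
Because $\alpha^2\sum_{j\ge1}j\beta^{j-1}=1$, the first part of \eqref{eq:mix} contributes at most $48\delta\mathcal D/a+C_\delta TQ$. The second part contributes at most
\[
\sum_{t<T}\Big(\frac\delta\eta\EE s(r_t)^2+\frac\eta{4\delta}\alpha^2\beta^{2t}t\sigma^2\Big)\le\frac{2\delta}a\mathcal D+\frac{\eta\sigma^2}{4\delta}.\qedhere
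\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sto}]
Let $\bar r=\frac1T\sum_{t<T}\EE r_t$, and suppose that $\bar r>\epsilon$. We have $\EE\langle\cl(g_t),z_t\rangle=\nu\beta\,\EE\langle\cl(g_t),n_t\rangle$. Sum Lemma \ref{lem:stostep} over $t<T$, apply Lemma \ref{lem:corr} with $\delta=a/200$, and use \eqref{eq:par}. For a constant $C'$ that depends only on $a$, this gives
\[
\tfrac12\mathcal D\le\Delta+C'\eta\sigma^2+C'\kappa T\eta\epsilon\bar r.
\]
On the other hand, the convexity of $k$ and $\epsilon\le\rho$ imply
\[
\mathcal D\ge aTk(\bar r)\ge aT\bar r\,k(\epsilon)/\epsilon=aT\eta\epsilon\bar r/2.
\]
Choose $\kappa=\min\{(a/72)^2,a/(8C')\}$. Then $aT\eta\epsilon^2/8<\Delta+C'\eta\sigma^2$. This contradicts the assumption on $T$ once $C_\nu$ is large enough.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}
We prescribe the gradients $g_t$, let \eqref{eq:alg} generate the points $x_t$, and then fit a function to these data.

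\subsection{Realizing a Trajectory}
\begin{lemma}\label{lem:real}
There is an absolute constant $C_1\ge1$ with the following property. Let $M,L>0$, and let $(x_t,g_t,f_t)$ be a finite or infinite sequence in $\RR^3\times\RR^3\times[0,\infty)$. Let $d_t=x_{t+1}-x_t$, and let $h_t$ be its first coordinate. Suppose that $\inf_th_t>0$ and
\begin{gather}
M\le\|g_t\|\le3M,\qquad\|d_t\|\le70h_t,\qquad\|g_{t+1}-g_t\|\le Lh_t,\label{eq:c1}\\
|f_{t+1}-f_t|\le210Mh_t,\qquad|f_{t+1}-f_t-\langle g_t,d_t\rangle|\le Lh_t^2.\label{eq:c2}
\end{gather}
Then there is $F\in C^2(\RR^4)$ with $F(x_t,0)=f_t$, $\nabla F(x_t,0)=(g_t,0)$, $F\ge-M^2/L$, and
\[
\|\nabla^2F\|\le C_1L\min(1,\|\nabla F\|/M)\quad\text{everywhere}.
\]
\end{lemma}
\begin{proof}
By the scaling $F(x)=\frac{M^2}L\hat F(Lx/M)$, we may assume that $M=L=1$.

\emph{Step 1: interpolation.} Let $A_t(x)=f_t+\langle g_t,x-x_t\rangle$. For $i<j$ we have $\sum_{t=i}^{j-1}h_t\le\|x_i-x_j\|$. Summing the hypotheses between any two indices $i,j$ therefore gives, with $b=\|x_i-x_j\|$,
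\begin{equation}\label{eq:pair}
\|g_i-g_j\|\le C\min(1,b),\qquad|f_j-A_i(x_j)|\le C\min(b,b^2).
\end{equation}
The set $E=\{x_t\}$ is closed and discrete. Let $\delta(x)=\operatorname{dist}(x,E)$. We use Whitney's partition of unity \citep[Chapter VI, \S1]{stein}. It consists of smooth functions $\varphi_l\ge0$, forming a locally finite family with sum $1$ on $\RR^3\setminus E$, such that:
\begin{itemize}
\item each point lies in at most $C$ of the supports;
\item $\|\nabla\varphi_l\|\le C/\delta$ and $\|\nabla^2\varphi_l\|\le C/\delta^2$;
\item there are points $x_{t(l)}\in E$ with $\|x-x_{t(l)}\|\le C\delta(x)$ on the support of $\varphi_l$.
\end{itemize}
Set $f=\sum_l\varphi_lA_{t(l)}$ off $E$, and $f(x_t)=f_t$. Each $x_t$ is isolated in $E$, so $f=A_t$ near $x_t$, and $f$ is smooth.

Take $x\notin E$ and a nearest point $x_i\in E$. For every $l$ whose support contains $x$, \eqref{eq:pair} gives
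\[
|A_{t(l)}(x)-A_i(x)|\le C\min(\delta,\delta^2),\qquad\|g_{t(l)}-g_i\|\le C\min(1,\delta).
\]
Differentiating $f-A_i=\sum_l\varphi_l(A_{t(l)}-A_i)$ shows that $\|\nabla f\|\le C$ and $\|\nabla^2f\|\le C$.

\emph{Step 2: removing small gradients.} By Step 1, $\|\nabla f\|\ge1/2$ within an absolute distance $c_0$ of $E$. Mollifying an indicator function gives a smooth $\chi:\RR^3\to[0,1]$ that is supported in this neighborhood, equals $1$ on $E$, and has $\|\nabla\chi\|,\|\nabla^2\chi\|\le C$. Define
\[
\tilde f(x,z)=f(x)+z-\chi(x)\arctan z.
\]
Its gradient and Hessian are bounded by $C$. At $(x_t,0)$ it has value $f_t$ and gradient $(g_t,0)$.

We check that $\|\nabla\tilde f\|\ge c$ everywhere. Off the support of $\chi$, we have $\partial_z\tilde f=1$. On the support, $\|\nabla_x\tilde f\|\ge1/2-C|z|$ and $\partial_z\tilde f\ge z^2/(1+z^2)$. The first bound handles small $|z|$, and the second handles all other $z$.

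\emph{Step 3: bounding from below.} Let $\Phi(y)=y$ for $y\ge0$ and $\Phi(y)=\tanh y$ for $y<0$. This function is $C^2$, with $\Phi>-1$, $0<\Phi'\le1$ and $|\Phi''|\le2\Phi'$. Set $F=\Phi\circ\tilde f$. Since $f_t\ge0$, the values and gradients at $(x_t,0)$ are unchanged. Finally, $\|\nabla^2F\|\le C\Phi'(\tilde f)$ and $\|\nabla F\|\ge c\,\Phi'(\tilde f)$, which gives the Hessian bound.
\end{proof}

We always apply the lemma with
\[
L=L(M):=(L_0+L_1M)/C_1.
\]
Then $\|\nabla^2F\|\le(L_0+L_1M)\min(1,\|\nabla F\|/M)\le L_0+L_1\|\nabla F\|$. If the points $x_t$ were generated by \eqref{eq:alg} from the gradients $g_t$, then by induction the run on $F$ from $(x_0,0)$ visits exactly the points $(x_t,0)$.

\subsection{The Helical Trajectory}
The gradient below has a rotating component of size $M$ and a steady component of size $qM$. The rotation is just fast enough to reduce the momentum to order $qM$.

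\begin{lemma}\label{lem:helix}
There is an absolute constant $C_2$ with the following property. Let $M>0$, $L=L(M)$, $q\in[\theta,1]$ and $\bar s=s(qM)$. Suppose that
\begin{equation}\label{eq:adm}
\phi(qM)\ge40\alpha M^2/L
\end{equation}
and $\Delta\ge C_2M^2/(\alpha^2L)$. Put
\[
\mathcal E=\big(10\phi(qM)+10a\phi(M)-L\bar s^2/400\big)_+.
\]
Then there is an instance with $F(x_0)-F^*\le\Delta$ such that $\|\nabla F(x_t)\|>M$ for all $t$ with $t\mathcal E\le\Delta/2$.
\end{lemma}
\begin{proof}
Identify $\RR^3$ with $\RR\times\mathbb C$. Let $\omega=\alpha/q\in[\alpha,1]$, $t_0=\lceil1/\alpha\rceil$ and $\tau=(t-t_0)_+$. Prescribe
\[
x_0=0,\qquad g_t=-M\big(q+\beta^\tau,\ e^{i\omega\tau}\big).
\]
Then $M<\|g_t\|\le\sqrt5M$.

\emph{Step 1: the momentum.} For $t\le t_0$, the gradient is constant and $m_{t+1}$ is a positive multiple of it. Hence $h_t>0$ and \eqref{eq:c1} holds for $t<t_0$. Under either initialization, $m_{t_0+1}=\mu g_0$ with $\mu\in[1/2,1]$. For $t\ge t_0$, solving the recursion gives $m_{t+1}=-M(P_t,Y_t)$, where
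\[
P_t=\mu(1+q)\beta^\tau+q(1-\beta^\tau)+\alpha\tau\beta^\tau,\qquad
Y_t=Je^{i\omega\tau}+(\mu-J)\beta^\tau,\qquad J=\frac\alpha{1-\beta e^{-i\omega}}.
\]
We have $|1-\beta e^{-i\omega}|=|e^{i\omega}-\beta|\ge\max(\alpha,\sin\omega)$ and $\sin\omega\ge2\omega/3$. Together with $\alpha\le q^2$, this gives
\[
|J|\le\min(1,3q/2),\qquad\operatorname{Re}J\le\frac{9\alpha}{4\omega^2}\Big(\alpha+\frac{\omega^2}2\Big)\le4q^2.
\]
Let $b_\tau=(1+\alpha\tau)\beta^\tau$. Then $b_\tau\le1$ and $\sum_{\tau\ge0}b_\tau\le2/\alpha$. The formulas above give
\[
(q+\beta^\tau)/2\le P_t\le q+b_\tau,\qquad|Y_t|\le3q/2+2\beta^\tau\le4P_t.
\]
Consequently,
\begin{equation}\label{eq:mom}
qM/2\le\|m_{t+1}\|\le5MP_t,\qquad
\frac{\langle g_t,m_{t+1}\rangle}{M^2}\le(q+b_\tau)^2+4q^2+2b_\tau\le5(q^2+b_\tau).
\end{equation}

\emph{Step 2: the steps.} We show that for $t\ge t_0$,
\[
h_t\ge\bar s/20\qquad\text{and}\qquad\|d_t\|\le70h_t.
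\]
Both $-m_{t+1}$ and $-g_t$ have positive first coordinates. If $\nu\ge1/2$, then \eqref{eq:mom} gives $h_t\ge s(\|m_{t+1}\|)/10\ge\bar s/20$. Moreover, $as(\|g_t\|)\le3qs(M)\le3\bar s$, so $\|d_t\|\le10h_t+60h_t$.

If $\nu<1/2$, then $q\ge a>1/2$, so the first coordinate of $-g_t$ is also at least a fifth of its norm. Hence
\[
h_t\ge\tfrac15\big(\nu s(\|m_{t+1}\|)+as(\|g_t\|)\big)\ge\max(\|d_t\|/5,\ \bar s/10).
\]
In both cases, \eqref{eq:adm} gives $\|g_{t+1}-g_t\|\le2M\omega\le L\bar s/20\le Lh_t$. Thus \eqref{eq:c1} holds for all $t$, and $\inf_th_t>0$.

\emph{Step 3: the function values.} Let $V_t=-\langle g_t,d_t\rangle$, so that $|V_t|\le210Mh_t$. For $t\ge t_0$, \eqref{eq:mom} gives $s(\|m_{t+1}\|)/\|m_{t+1}\|\le2\bar s/(qM)$, and therefore
\begin{equation}\label{eq:work}
V_t\le10\phi(qM)+10M\bar s\,b_\tau/q+5a\phi(M).
\end{equation}
Define
\[
f_0=\Delta-M^2/L,\qquad f_{t+1}=f_t-V_t+\min\{Lh_t^2,(V_t)_+\}.
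\]
Then \eqref{eq:c2} holds, and
\[
f_t-f_{t+1}\le(V_t-Lh_t^2)_+\le(210Mh_t-Lh_t^2)_+\le CM^2/L.
\]
We use the last bound for the first $t_0\le2/\alpha$ steps. Now let $t\ge t_0$. If $\bar s\ge4200M/L$, then $h_t\ge210M/L$, so $f_t-f_{t+1}\le0$. Otherwise, \eqref{eq:work} and $h_t\ge\bar s/20$ give $f_t-f_{t+1}\le\mathcal E+CM^2b_\tau/(qL)$. Since $q\ge\alpha$, in either case
\[
f_0-f_t\le t\mathcal E+CM^2/(\alpha^2L)\qquad\text{for all }t.
\]
For large $C_2$, it follows that $f_t\ge0$ whenever $t\mathcal E\le\Delta/2$. Apply Lemma \ref{lem:real} to these indices. The initial gap is at most $f_0+M^2/L=\Delta$.
\end{proof}

\begin{lemma}\label{lem:stuck}
Let $C_0=8000C_1$. Suppose that
\[
s(\theta M)\ge\frac{C_0\theta M}{L_0+L_1M}\qquad\text{and}\qquad\Delta\ge\frac{C_2M^2}{\alpha^2L(M)}.
\]
Then there is an instance with $F(x_0)-F^*\le\Delta$ and $\|\nabla F(x_t)\|>M$ for all $t$.
\end{lemma}
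\begin{proof}
Let $L=L(M)$. The first hypothesis reads $s(\theta M)\ge8000\theta M/L$, and it implies $\eta\ge8000/L$. Choose $q=\max\{\theta,\min(1,\rho/M)\}$. Then $\bar s=s(qM)=s(M)$.

We have $\bar s\ge8000qM/L$. Indeed, for $q=\theta$ this is the hypothesis, and for $q>\theta$ we have $qM\le\rho$, so $\bar s=\eta qM$. Since $q^2\ge\alpha$, condition \eqref{eq:adm} follows. Since $a\le q$,
\[
10\phi(qM)+10a\phi(M)\le20qM\bar s\le L\bar s^2/400.
\]
So Lemma \ref{lem:helix} applies with $\mathcal E=0$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:never} and \ref{thm:lower}}
\begin{proof}[Proof of Theorem \ref{thm:never}]
For (a), we may increase $M$ so that $\theta M\ge\rho$. Then $s(\theta M)=\gamma\ge C_0\theta/L_1$. For (b), take $M=L_0\gamma/(C_0\theta)$. Then $s(\theta M)=\gamma=C_0\theta M/L_0$. In both cases, Lemma \ref{lem:stuck} applies with a sufficiently large $\Delta$.
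\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $L=L(\epsilon)$ and $R=R(\epsilon)$. By \eqref{eq:R}, $\alpha\epsilon^2/L\le C_1R$. There are three cases.
\begin{itemize}
\item \emph{Large steps: $s(\epsilon)\ge C_0\epsilon/(L_0+L_1\epsilon/\theta)$.} Apply Lemma \ref{lem:stuck} with $M=\epsilon/\theta\ge\epsilon$. Its condition on $\Delta$ holds because $M^2/L(M)\le\epsilon^2/(\alpha L)$. No iterate is $\epsilon$-stationary.

\item \emph{Small steps: $\phi(\epsilon)<40\alpha\epsilon^2/L$.} Prescribe
\[
g_t=(-2\epsilon,0,0),\qquad f_0=\Delta-\epsilon^2/L\ge\Delta/2,\qquad f_{t+1}=f_t+\langle g_t,d_t\rangle.
\]
Each step lowers the value by at most $\phi(2\epsilon)\le160C_1R$. So Lemma \ref{lem:real} with $M=\epsilon$ applies to the indices $t\le\Delta/(320C_1R)$.

\item \emph{Neither condition holds.} Then $a\phi(\epsilon)\le C_0R$, and \eqref{eq:adm} holds for $M=\epsilon$ and $q=1$. Apply Lemma \ref{lem:helix} with $M=\epsilon$ and the smallest $q\in[\theta,1]$ that satisfies \eqref{eq:adm}. It suffices to show that $\mathcal E\le CR$.

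If $q>\theta$, then by continuity $\phi(q\epsilon)=40\alpha\epsilon^2/L\le CR$. If $q=\theta$, maximizing over $\bar s$ gives
\[
10\phi(q\epsilon)-\frac{L\bar s^2}{400}=10\theta\epsilon\bar s-\frac{L\bar s^2}{400}\le\frac{10^4\theta^2\epsilon^2}L\le C\,\frac{(a\theta+\alpha)\epsilon^2}{L_0+L_1\epsilon}\le CR.
\]
Here we used $\theta^2\le2a^2+2\alpha$ and $a\le\theta\le1$. In both cases $\mathcal E\le CR$.\qedhere
\end{itemize}
\end{proof}

\end{document}
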